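# The exact order of accuracy in inverse gravimetry with periodic Lipschitz interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of the interface between two homogeneous layers from gravity data with error δ. The density contrast and two depths enclosing the interface are known. For doubly periodic interfaces with Lipschitz constant at most $L$, we prove that the best possible worst case error in the maximum norm has the exact order
$$|\ln\delta|^{-\kappa},\qquad \kappa=1-\frac2\pi\arctan L .$$
The exponent depends on the slope and is always smaller than the exponent 1 of the problem linearized at a plane. This order is attained by a finite dimensional method which needs neither an initial guess nor the value of $L$. The upper bound and the method also apply to the gravimetry operator truncated to a square. The lower bound is proved in the periodic case only.

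*MSC:* 47A52, 65J20, 31B20, 86A22

*Keywords:* Nonlinear ill-posed problem; Inverse gravimetry; Optimal order; Harmonic measure; Obstacle problem

## 1. Introduction

A basic problem of gravimetry is to find the depth $z=u(x)$ of the surface separating two layers of known constant densities. After normalization it is the operator equation
$$F(u)=y, \tag{1.1}$$
$$F(u)(\xi)=\int_E\left[\frac1{(|\xi-x|^2+a^2)^{1/2}}-\frac1{(|\xi-x|^2+u(x)^2)^{1/2}}\right]dx,\qquad \xi\in\Omega:=[0,1]^2 .$$
We consider two models.

- **(P)** $E=\mathbb R^2$ and $u$ is $\mathbb Z^2$-periodic. This is the setting of inversion by discrete Fourier transforms [3].
- **(B)** $E=\Omega$. Up to scaling and a known additive term, this is the operator in [1, Section 5]; see also [2].

Fix $0<a<b$. For $L>0$, let $Q_L$ be the set of $L$-Lipschitz functions $u:E\to[a,b]$, periodic in model (P). The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$. The exact solution is $\hat u$, and the available data satisfy $\|F(\hat u)-y^\delta\|\le\delta$.

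George and Sabari [1] applied to (1.1) the iteration
$$u_{k+1}=u_k-\beta\big[F'(u_0)^*(F(u_k)-y^\delta)+\alpha(u_k-u_0)\big],$$
with the derivative frozen at a plane $u_0\equiv H$. Under a range invariance condition, and within a radius proportional to α, their analysis gives the order of accuracy of the linear equation with operator $F'(u_0)$. For later work under range invariance see [4].

In model (P), $F'(H)$ multiplies the Fourier mode $j$ by $2\pi e^{-2\pi|j|H}$. Since $Q_L$ is bounded in $H^1$, the linear theory predicts an $L^2$ error $O(|\ln\delta|^{-1})$ for every $L$. Jackson's theorem gives the same prediction in the maximum norm. However, the range of $F'(H)$ changes with $H$, so the abstract theory does not apply. It leaves open what the optimal order for (1.1) actually is.

Uniqueness for inverse potential problems goes back to Novikov [5]. Logarithmic stability estimates for smooth bodies, with an unspecified exponent, can be found in Isakov [6]. Counting arguments in the manner of Mandache [7] explain why logarithms occur in such problems, but they do not detect the slope. A reconstruction method for planar bodies is given in [8]. We know of no earlier determination of the exponent for Lipschitz interfaces.

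Put
$$\kappa=\kappa(L):=1-\frac2\pi\arctan L .$$
We prove that in model (P), for every $L>0$ and all small δ,
$$c\,|\ln\delta|^{-\kappa}\le\inf_{\mathcal R}\ \sup_{\substack{u\in Q_L\\ \|F(u)-y^\delta\|\le\delta}}\|\mathcal R(y^\delta)-u\|_\infty\le C\,|\ln\delta|^{-\kappa}, \tag{1.2}$$
where the infimum is over all reconstruction maps. For slopes up to $45^\circ$, for example, the order is $|\ln\delta|^{-1/2}$. In this model we also show that the $L^2$ prediction above fails for every method when $L>1$. For Hölder classes of exponent below one, no power of $|\ln\delta|^{-1}$ is attainable. The upper bound in (1.2) holds in both models, and one method attains it for all $L$ simultaneously.

Several ingredients are classical. The angle enters through analytic continuation in a sector, as in Carleman [9]. Testing with a harmonic function and its vertical derivative is the device of the uniqueness proofs in [5,6]. The examples use an obstacle problem related to partial balayage [10]. The method combines bounds by convex programming [11,12], the lifting of graphs to monotone densities [13], and bound tightening [14]. The main new steps are the rigidity statement in Lemma 2.3 and the construction in Theorem 5.1.

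Section 2 contains the stability analysis. A finite dimensional test is constructed in Section 3, and the resulting method is analyzed in Section 4. The lower bound is proved in Section 5.

## 2. Stability analysis of Eq. (1.1)

Write $X=(x,z)$, with $z$ increasing downwards, and $e_3=(0,0,1)$. Let $B_r(x)$ be the open disc in $\mathbb R^2$ and let $D_w=\{z>w(x)\}$. In model (B), elements of $Q_L$ are extended to $\mathbb R^2$ by composition with the nearest point projection onto Ω. Unless stated otherwise, $c,C>0$ depend only on $a,b,L$. In Sections 2–4 they are uniform for $L$ in compact subsets of $(0,\infty)$.

A *density* is a bounded measurable function σ supported in $\{a/2\le z\le2b\}$. In model (P) it must be periodic in $x$. In model (B) it must vanish where $\operatorname{dist}(x,\Omega)>1$. Define
$$K\sigma(\xi)=\int_{\mathbb R^3}\frac{z\,\sigma(X)}{(|\xi-x|^2+z^2)^{3/2}}\,dX .$$
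Then $F(u)=K1_u$, where $1_u$ is the indicator function of $\{x\in E,\ a<z<u(x)\}$.

**Lemma 2.1.** *There is $\vartheta\in(0,1)$ such that $\sup_{\mathbb R^2}|K\sigma|\le C\|K\sigma\|^{\vartheta}$ for all densities with $|\sigma|\le1$.*

**Proof.** We use the Hölder estimate for analytic continuation [15]. If $f$ is holomorphic and bounded by a fixed constant in a fixed complex neighborhood of a closed real disc, then $\sup|f|\le C\|f\|_{L^2(V)}^{\vartheta}$ on the disc, for any fixed nonempty open subset $V$. A finite chain of charts extends this to compact connected real analytic surfaces.

In model (P), apply it to $K\sigma$ on the torus. In model (B), apply it to $(1+|\xi|^2)^{3/2}K\sigma(\xi)$ on the sphere $\mathbb R^2\cup\{\infty\}$. Uniform analyticity at infinity follows from
$$\frac{1+|\xi|^2}{|\xi-x|^2+z^2}=\frac{1+|\xi'|^2}{1-2\xi'\cdot x+|\xi'|^2|X|^2},\qquad \xi'=\xi/|\xi|^2 .\qquad\square$$

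The next lemma is the source of the exponent κ.

**Lemma 2.2.** *Let $w:\mathbb R^2\to[a/2,b]$ be $L$-Lipschitz, $0<t\le\min\{1,M\}$ and $S=\{w\le z\le w+M\}$. Let σ be a density supported in $S$ with $|\sigma|\le1$ and $\|K\sigma\|\le\delta\le1$. If ψ is positive, bounded and harmonic in $D_{w-2t}$, and $J:=\int_S\psi<\infty$, then*
$$\Big|\int\sigma\psi\,dX\Big|\le CJ\exp\big(-c\,t^{1/\kappa}|\ln\delta|\big). \tag{2.1}$$

**Proof.** If ψ is positive and harmonic in a ball with center $X'$ and radius $R$, the expansion of the Poisson kernel in Legendre polynomials gives
$$|\partial_z^j\psi(X')|/j!\le(2j+1)R^{-j}\psi(X'). \tag{2.2}$$
Put $\theta=\kappa\pi/2$, so that $\sin\theta=(1+L^2)^{-1/2}$. For $X\in S$ and $s>0$ we may take $X'=X+(s-2t)e_3$ and $R=s\sin\theta$. The case $j=1$ gives
$$\psi(X')\le\max\{s/(2t),2t/s\}^A\psi(X),\qquad A=3/\sin\theta .$$
Hence
$$\Phi(s):=\int\sigma(X)\,\psi(X+(s-2t)e_3)\,dX$$
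extends holomorphically to the union of the discs $|\zeta-s|<s\sin\theta$. This union is the sector $\Sigma=\{|\arg\zeta|<\theta\}$.

For $\zeta\in t+\Sigma$ choose $s=t+|\zeta-t|/\cos\theta$. Then $|\zeta-s|\le(s-t)\sin\theta$, and so
$$|\Phi(\zeta)|\le(2s/t)^AJ\sum_{j\ge0}(2j+1)(1-t/s)^j\le C_*J\,|\zeta/t|^{A+2}.$$
Thus $\Phi_1(\zeta):=(t/\zeta)^{A+2}\Phi(\zeta)/(C_*J)$ is bounded by 1 in $t+\Sigma$.

For $s\in[b+3,b+5]$ the function $\psi(\cdot+(s-2t)e_3)$ is bounded and harmonic on $\{z\ge0\}$. Poisson's formula gives
$$\Phi(s)=\frac1{2\pi}\int_{\mathbb R^2}K\sigma(\xi)\,\psi(\xi,s-2t)\,d\xi .$$
By (2.2), $\psi(\xi,s-2t)\le Ct^{-A}\psi(\xi,z)$ for $w(\xi)\le z\le w(\xi)+t$. Lemma 2.1 now yields $|\Phi_1(s)|\le Ct^{-A-1}\delta^\vartheta$ on this segment.

The map $\zeta\mapsto(\zeta-t)^{1/\kappa}$ takes $t+\Sigma$ onto the right half plane and $2t$ to $t^{1/\kappa}$. Therefore the segment has harmonic measure at least $ct^{1/\kappa}$ at $2t$ in the slit sector. By the two constants theorem,
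$$|\Phi_1(2t)|\le\big(Ct^{-A-1}\delta^\vartheta\big)^{ct^{1/\kappa}}.$$
Since $t^{1/\kappa}|\ln t|$ is bounded, (2.1) follows. □

Now let $w:\mathbb R^2\to\mathbb R$ be any $L$-Lipschitz function. Let $\omega_{x,s}$ be the harmonic measure of $D_w$ at $(x,w(x)+s)$, projected to $\mathbb R^2$, and let $\omega_{x,0}$ be the unit mass at $x$. For bounded continuous $f$,
$$H_wf(x,w(x)+s):=\int f\,d\omega_{x,s}$$
is the unique bounded solution of the Dirichlet problem with data $f$. We use the following standard facts [16,17]. Their constants depend only on $L$ and the indicated parameter.

- **(H1)** Harnack's inequality: $\omega_{x,s}\le C_\tau\,\omega_{x',s'}$ if $|x-x'|\le r$ and $\tau r\le s,s'\le r/\tau$.
- **(H2)** For some $\alpha_0>0$, $\omega_{x,s}(\mathbb R^2\setminus B_r(x))\le C(s/r)^{\alpha_0}$. Also $\omega_{x,r}(B_r(x))\ge c$.
- **(H3)** Carleson's estimate: $\omega_{x,s'}(V)\le C\omega_{x,s}(V)$ if $V\cap B_r(x)=\emptyset$ and $0\le s'\le s\le4Lr$.
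- **(H4)** $\omega_{x,1}(B_1(x'))\le C\omega_{x',1}(B_1(x))$. For distant points, both sides are comparable to the Green function of the two poles.
- **(H5)** For $s>0$, $\omega_{x,s}$ and Lebesgue measure are mutually absolutely continuous. For almost every $x$ there is $R_0>0$ such that $\omega_{x,R}(B_r(x))\ge c(r/R)^2$ for $0<r\le R\le R_0$.

The first part of (H5) is Dahlberg's theorem. The second follows from it, Lebesgue differentiation and the change of pole estimate $\omega_{x,R}(B_r(x))\ge c\,\omega_{0,1}(B_r(x))/\omega_{0,1}(B_R(x))$.

For $f\in C_c(\mathbb R^2)$, $s_1>0$ and large $R$, these facts give
$$\int_{|x|>R}\ \sup_{0\le s\le s_1}|H_wf(x,w(x)+s)|\,dx\le C(L,f,s_1)R^{-\alpha_0}. \tag{2.3}$$
Indeed, cover the support of $f$ by finitely many discs $B_1(x_i)$. By (H3), (H1) and (H4), the integrand is at most $C\sum_i\omega_{x_i,1}(B_1(x))$. Then integrate and use (H2).

Let $E_*\subset\mathbb R^2$ be a closed rectangle with nonempty interior, possibly unbounded. A *profile* is a measurable function $P:\mathbb R^2\times(0,1)\to[0,1]$ which is nonincreasing in its second variable and vanishes for $x\notin E_*$. Two profiles are *equivalent* if
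$$\iint(P-\tilde P)(x,s)\,H_wf(x,w(x)+s+t)\,ds\,dx=0\quad\text{for all }t>0,\ f\in C_c(\mathbb R^2). \tag{2.4}$$

**Lemma 2.3.** *Let $P$ be a profile. Suppose that for every $x_0\in E_*$ there is an equivalent profile which vanishes for $s>2L|x-x_0|$. Then $P=0$ almost everywhere.*

**Proof.** *Step 1: two invariants.* Write $P(x,s)=\nu_x((s,1])$ almost everywhere, with probability measures $\nu_x$ on $[0,1]$. Put $\nu=\nu_x(ds)\,dx$ and
$$\beta=\int\omega_{x,s}\,d\nu,\qquad \gamma=\iint\omega_{x,s}P(x,s)\,ds\,dx=\int\Big(\int_0^s\omega_{x,s'}\,ds'\Big)d\nu .$$
These measures on $\mathbb R^2$ are locally finite by (2.3), and γ is absolutely continuous by (H5).

Letting $t\to0$ in (2.4) shows that equivalent profiles have the same γ. They also have the same β. To see this, differentiate (2.4) in $t$, use
$$\frac d{dt}\int_0^1P(x,s)\phi(s+t)\,ds=\int\phi(s+t)\,\nu_x(ds)-\phi(t), \tag{2.5}$$
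and let $t\to0$. Estimate (2.3) justifies these operations.

*Step 2: a pointwise inequality.* We claim that
$$\beta\ge dx+c\,\gamma|_{E_*}. \tag{2.6}$$
Outside $E_*$ this is clear, because $\nu_x$ is concentrated at 0 there. Take $x_0\in E_*$ at which (H5) holds and the Lebesgue derivatives $\beta'(x_0)$, $\gamma'(x_0)$ exist and are finite. By Step 1 we may compute β and γ from a measure ν carried by $\{s\le2L|x-x_0|\}$.

Fix a small $\tau>0$ and put $R_j=R_0(\tau/(2L))^j$. The sets
$$T_j=\{(x,s):|x-x_0|<R_j,\ \tau R_j<s\le2LR_j\}$$
are disjoint. By (H1) and (H5),
$$\beta(B_r(x_0))\ge c_\tau\sum_{R_j\ge r}\nu(T_j)(r/R_j)^2 .$$
Since $\beta'(x_0)<\infty$, it follows that $\nu(T_j)=o(R_j^2)$.

Let $R=R_j$ and $V=B_{R/2}(x_0)$. Split $\beta=\beta_1+\beta_2$ and $\gamma=\gamma_1+\gamma_2$, where the index 1 denotes the contribution of $|x-x_0|<R$ to the defining integrals. By (H2),
$$\beta_1(V)\ge(1-C\tau^{\alpha_0/2})\big[\pi(\tfrac12-\sqrt\tau)^2R^2-\nu(T_j)\big].$$
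Also $\gamma_1(V)\le2\pi LR^3$. For $|x-x_0|\ge R$, apply (H3) with $r=|x-x_0|/2$. Since $s\le1$, this gives $\gamma_2(V)\le C\beta_2(V)$.

Add these estimates, divide by $|V|$, and let first $j\to\infty$ and then $\tau\to0$. We obtain $\beta'(x_0)\ge1+c\gamma'(x_0)$, which proves (2.6).

*Step 3: a slowly varying test function.* Take $0\le f\in C_c(\mathbb R^2)$, $f\ne0$, and $R\ge1$. Put
$$\psi(x,s)=H_wf(x,w(x)+s+R),\qquad \psi_0=\psi(\cdot,0).$$
Then $\int\psi_0\,d\omega_{x,s}=\psi(x,s)>0$, and $|\partial_s\psi|\le C\psi/R$ by (2.2). From (2.5) and (2.6),
$$c\int_{E_*}\psi_0\,d\gamma\le\int\psi_0\,d\beta-\int\psi_0\,dx=\iint P\,\partial_s\psi\le\frac CR\iint P\psi .$$
All integrals are finite by (2.3).

For $x\in E_*$ and $0<s<1$, the set $E_*\cap B_s(x)$ contains a disc of radius comparable to $s$. By (H1) and (H2), $\int_{E_*}\psi_0\,d\omega_{x,s}\ge c'\psi(x,s)$, where $c'$ may depend on $E_*$ but not on $R$. Hence
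$$cc'\iint P\psi\le\frac CR\iint P\psi .$$
For large $R$ this forces $P=0$. □

We state the resulting estimate in a form that also covers discretization. Let $\eta=1/n$, $n\in\mathbb N$. The *grid points* are the centers of the $n^2$ squares of side η that tile Ω. In model (P) they are repeated periodically, and $|\cdot-g|$ denotes distance on the torus. Let $C_0\ge1$ be an absolute constant, to be fixed in Theorem 3.1.

**Definition 2.4.** Let $l\le h$ belong to $Q_L$ and put $\eta_L=C_0(1+L)\eta$. A *witness* for $(l,h)$ is a density $\rho+r$ with $\|K(\rho+r)-y^\delta\|\le4\delta$ and the following properties.

(a) ρ vanishes outside $E\times(a,\infty)$. On that set it takes values in $[0,1]$, is nonincreasing in $z$, equals 1 for $z<l-\eta_L$ and equals 0 for $z>h+\eta_L$.

(b) $r$ is supported in $\{l-\eta_L\le z\le h+\eta_L\}$, $|r|\le C_0$, and $|\int r\phi|\le C_0\eta\int|\nabla\phi|$ for all $\phi\in C_c^\infty(\mathbb R^3)$.

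The pair $(l,h)$ is *tight in $Q_L$* if, for every grid point $g$, both of the pairs
$$\big(l,\ \min\{h,\ l(g)+\eta+L|\cdot-g|\}\big),\qquad \big(\max\{l,\ h(g)-\eta-L|\cdot-g|\},\ h\big) \tag{2.7}$$
have witnesses.

**Theorem 2.5.** *In both models, for $0<\delta\le1/2$ and any $y^\delta$, every tight pair in $Q_L$ satisfies*
$$\|h-l\|_\infty\le C\big(\eta+|\ln\delta|^{-\kappa(L)}\big).$$

**Proof.** Otherwise there are $L_i\to L>0$, parameters $\eta_i,\delta_i$, data, and tight pairs $(l_i,h_i)$ such that $M_i:=\|h_i-l_i\|_\infty$ satisfies
$$\eta_i/M_i\to0,\qquad M_i^{1/\kappa(L_i)}|\ln\delta_i|\to\infty. \tag{2.8}$$
Let the maximum $M_i$ be attained at $x_i\in E$. Move the origin to $(x_i,l_i(x_i))$ and divide all lengths by $M_i$. Then $l_i$ becomes a function $w_i$ with $w_i(0)=0$. Along a subsequence, $w_i\to w$ locally uniformly and the rescaled sets $E$ converge to a rectangle $E_*\ni0$. Its sides have length at least $1/(b-a)$.

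Consider any sequence of witnesses for pairs (2.7). After rescaling, $\rho_i+r_i-1_{l_i}$ is uniformly bounded and supported in
$$S_i=\{w_i-\eta_i'\le z\le w_i+1+\eta_i'\},\qquad \eta_i'=C_0(1+L_i)\eta_i/M_i\to0 .$$
By (b), the rescaled $r_i$ tend to zero weakly-$*$. By (a), every weak-$*$ limit point therefore has the form $P(x,z-w(x))$ with a profile $P$.

First use the second pair in (2.7) at a grid point nearest to $x_i$. Pass to a subsequence on which these witnesses give a limit profile $P$. It equals 1 where $x\in E_*$ and $w(x)+s<1-L|x|$. Thus $P\ne0$.

Next fix $x_0\in E_*$. Use the first pair in (2.7) at grid points whose rescaled positions tend to $x_0$. Along a further subsequence we get a profile $\tilde P$ which vanishes where $w(x)+s>w(x_0)+L|x-x_0|$. In particular it vanishes for $s>2L|x-x_0|$.

We show that $P$ and $\tilde P$ are equivalent. Let $\sigma_i$ be the difference of the two witnesses, so that $\|K\sigma_i\|\le8\delta_i$ in the original variables. Fix $t>0$ and $0\le f\in C_c(\mathbb R^2)$, $f\neq0$, and put $\psi_i=H_{w_i}f(\cdot+te_3)$. By (H2) and normal families, $\psi_i\to H_wf(\cdot+te_3)$ locally uniformly in $D_{w-t}$. By (2.3), the integrals $\int_{S_i}\psi_i$ are bounded and have uniformly small tails.

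Apply Lemma 2.2 in the original variables to $\sigma_i/(2C_0+8)$ and the graph $l_i-\eta_i'M_i$. For its parameter $t$ take $t'M_i$, where $t'=\min\{t/4,1,1/b\}$. After rescaling we obtain, for large $i$,
$$\Big|\int\sigma_i\psi_i\Big|\le C\exp\big(-c(t'M_i)^{1/\kappa(L_i)}|\ln\delta_i|\big)\int_{S_i}\psi_i .$$
The right side tends to zero by (2.8). This gives (2.4), for all $f$ by linearity. Lemma 2.3 now yields $P=0$, a contradiction. □

**Theorem 2.6.** *In both models, if $u,v\in Q_L$ and $\|F(u)-F(v)\|\le\delta\le1/2$, then*
$$\|u-v\|_\infty\le C|\ln\delta|^{-\kappa(L)} .$$

**Proof.** Take $y^\delta=F(u)$. The pair $(\min\{u,v\},\max\{u,v\})$ is tight for every η, since each pair (2.7) has $1_u$ or $1_v$ as a witness. Apply Theorem 2.5 and let $\eta\to0$. □

## 3. Finite dimensional realization

To compute a tight pair we need a test which either produces a witness or excludes $\hat u$. From now on
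$$n=\lceil|\ln\delta|\rceil,\qquad\eta=1/n,\qquad 0<\delta\le\delta_0,$$
where $\delta_0$ is small and depends only on $a$ and $b$.

Cover $\Omega\times[a,b]$ by columns of cubes $I$ of side η, starting at depth $a$, with centers $X_I$ below the grid points. Let $G(\xi,X)$ be the kernel of $K$, summed over its $\mathbb Z^2$-translates in model (P). It is harmonic in $X$ and bounded for $z\ge a/2$. For vectors $m=(m_{I,\alpha})$, indexed by cubes and multi-indices $|\alpha|\le n$, put
$$\mathbf Am=\sum_{I,\alpha}m_{I,\alpha}\,\eta^{3+|\alpha|}\,\partial_X^\alpha G(\cdot,X_I)/\alpha! .$$
The moments of a function $0\le\rho\le1$ on the cubes are
$$m_{I,\alpha}(\rho)=\eta^{-3-|\alpha|}\int_I\rho\,(X-X_I)^\alpha dX .$$
A harmonic function φ on a ball $B$ with center $X_I$ and radius $R$ satisfies, with an absolute constant,
$$|\partial^\alpha\phi(X_I)|/\alpha!\le C(C/R)^{|\alpha|}R^{-3}\|\phi\|_{L^1(B)}. \tag{3.1}$$
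Taylor's formula therefore gives
$$\|K\rho-\mathbf Am(\rho)\|\le C(C\eta)^{n+1}\le\delta. \tag{3.2}$$

Let $l\le h$ belong to $Q_L$. Call the cube with center $(g,z)$ *full* if $z<l(g)-(1+L)\eta$, *empty* if $z>h(g)+(1+L)\eta$, and *active* otherwise. Let $\mathcal M(l,h)$ be the polytope defined by these conditions:

- $m_{I,\alpha}=m_{I,\alpha}(1)$ on full cubes and $m_{I,\alpha}=0$ on empty cubes;
- $|m_{I,\alpha}|\le1$ for all $I$ and α;
- $m_{I,0}$ is nonnegative and nonincreasing down each column.

The test computes $m\in\mathcal M(l,h)$ which minimizes $\|\mathbf Am-y^\delta\|^2$ up to an error $5\delta^2$. It *accepts* $(l,h)$ if $\|\mathbf Am-y^\delta\|\le3\delta$, and *rejects* it otherwise.

**Theorem 3.1.** *If $l\le\hat u\le h$, then $(l,h)$ is accepted. For a suitable absolute constant $C_0$, every accepted pair has a witness.*

**Proof.** If $l\le\hat u\le h$, then $m(1_{\hat u})\in\mathcal M(l,h)$. Its residual is at most $2\delta$ by (3.2), so the computed residual is at most $3\delta$.

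Now suppose that the pair is accepted with the vector $m$. For an active cube $I$, let $B_I$ be the concentric ball of radius $C_1\eta$. On integrable harmonic functions in $B_I$ consider the functional
$$\phi\mapsto\sum_\alpha m_{I,\alpha}\eta^{3+|\alpha|}\partial^\alpha\phi(X_I)/\alpha!-m_{I,0}\int_I\phi .$$
For a large absolute $C_1$, (3.1) bounds it by $C\|\phi\|_{L^1(B_I)}$, with $C$ absolute. By the Hahn–Banach theorem it is represented by a function $r_I$ on $B_I$ with $|r_I|\le C$. Taking $\phi=1$ gives $\int r_I=0$.

Put $\rho=m_{I,0}$ on each cube $I$, and $r=\sum_{I\text{ active}}r_I$. In model (P), extend both periodically. Property (a) and the support condition in (b) hold by construction. The rest of (b) follows from Poincaré's inequality and the bounded overlap of the balls. Finally, $K(\rho+r)$ differs from $\mathbf Am$ only by the Taylor error on the full cubes, which is at most δ by (3.2). □

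**Remark 3.2.** Each test is a convex quadratic program with $O(|\ln\delta|^6)$ variables and constraints. The operator $\mathbf A$ stays frozen throughout, and only the polytope changes. Once $\mathbf A^*\mathbf A$, $\mathbf A^*y^\delta$ and $\|y^\delta\|$ are available, an interior point method [18] performs a test in a number of real arithmetic operations polynomial in $|\ln\delta|$.

## 4. Error bounds under slope conditions

### 4.1. A priori choice of the slope bound

For a trial slope $\Lambda>0$, the procedure $S(\Lambda)$ starts with $l\equiv a$ and $h\equiv b$. It uses (2.7) and the test with Λ in place of $L$.

1. Look for a grid point $g$ at which one of the pairs (2.7) is rejected. If there is none, return $(l,h)$.
2. If $h(g)-l(g)<\eta$, stop with failure.
3. If the first pair was rejected, replace $l$ by $\max\{l,\ l(g)+\eta-\Lambda|\cdot-g|\}$. Otherwise replace $h$ by $\min\{h,\ h(g)-\eta+\Lambda|\cdot-g|\}$. Go to 1.

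**Theorem 4.1.** *In both models, $S(\Lambda)$ stops after $O(|\ln\delta|^5)$ tests, and any pair it returns is tight in $Q_\Lambda$. If $\hat u\in Q_\Lambda$, it returns a pair with*
$$l\le\hat u\le h,\qquad\|h-l\|_\infty\le C(a,b,\Lambda)\,|\ln\delta|^{-\kappa(\Lambda)} .$$

**Proof.** Step 3 is reached only when $h(g)-l(g)\ge\eta$. It therefore preserves $l\le h$ and $l,h\in Q_\Lambda$. It reduces $h(g)-l(g)$ by η and increases no other width. So there are at most $(b-a)\eta^{-3}$ updates, and each execution of Step 1 takes at most $2\eta^{-2}$ tests. A returned pair is tight by Theorem 3.1.

Suppose that $\hat u\in Q_\Lambda$ and $l\le\hat u\le h$. If $\hat u(g)\le l(g)+\eta$, then the first pair in (2.7) encloses $\hat u$ and is accepted. Its rejection thus implies $\hat u(g)>l(g)+\eta$. In that case Step 2 does not stop the procedure, and the new $l$ is still at most $\hat u$. The second pair is treated in the same way. The width estimate follows from Theorem 2.5. □

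### 4.2. Adaptive choice of the slope bound

The slope is usually unknown, like the source function in the balancing principle used in [1]. We therefore run $S(\Lambda)$ for $\Lambda=\eta,2\eta,3\eta,\dots$ until a pair $(l,h)$ is returned, and put $u^\delta=(l+h)/2$. This method uses only $a$, $b$, δ and $y^\delta$.

**Theorem 4.2.** *In both models, for every $L>0$, $\hat u\in Q_L$ and $\delta\le\delta_0$, the method stops after at most $C|\ln\delta|^6$ tests, and*
$$\|u^\delta-\hat u\|_\infty\le C|\ln\delta|^{-\kappa(L)},\qquad C=C(a,b,L).$$

**Proof.** By Theorem 4.1 the method stops at some $\Lambda\le L+\eta$. This gives the number of tests.

The pair $(\min\{l,\hat u\},\max\{h,\hat u\})$ is tight in $Q_{L+\eta}$. Indeed, if $\hat u(g)\le l(g)$, then $1_{\hat u}$ is a witness for its first pair (2.7). Otherwise the corresponding witness for $(l,h)$ serves. The second pair is handled likewise.

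This tight pair encloses both $u^\delta$ and $\hat u$. By Theorem 2.5,
$$\|u^\delta-\hat u\|_\infty\le C\big(\eta+|\ln\delta|^{-\kappa(L+\eta)}\big).$$
It remains to note that $\kappa(L+\eta)\ge\kappa(L)-\eta$ and that $|\ln\delta|^\eta$ is bounded. □

## 5. Extremal examples

We now show that the exponent cannot be improved in model (P). The idea is to hide a perturbation near the bottom of a conical pit. Linearization would leave errors far larger than the required data accuracy. We therefore convert the perturbation into a change of the interface exactly, by an obstacle problem.

**Theorem 5.1.** *Consider model (P) with any $L>0$. For all small $\varepsilon>0$ there are $u_1,u_2\in Q_L$ such that*
$$\sup_{\mathbb R^2}|F(u_1)-F(u_2)|\le C\exp(-c\,\varepsilon^{-1/\kappa}),$$
$$\|u_1-u_2\|_{L^p(\Omega)}\ge c\,\varepsilon^{1+2/p}\qquad(1\le p\le\infty).$$

**Proof.** All functions are periodic in $x$ and are described on the cell $[-\frac12,\frac12]^2$. Constants do not depend on ε. Put $k=1/\kappa>1$.

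*Step 1: the pit.* Let $z_0=(a+b)/2$ and fix $0<r_0<1/8$ with $8Lr_0\le b-a$. Choose an $L$-Lipschitz function $v$, radial and nondecreasing in $|x|$, which is smooth for $x\ne0$, equals $L|x|$ for $|x|\le r_0$, and is constant for $|x|\ge2r_0$. Put
$$u_*=z_0-v,\qquad X_0=(0,z_0),\qquad s=z_0-z,\qquad d=u_*(x)-z=s-v .$$
Define $q=s^2-v^2=d(d+2v)$ where $d>0$, and $q=0$ elsewhere.

Let $\mathcal C=\{e=(e',e_z):e_z\ge L|e'|\}$. For $e\in\mathcal C$ we have, on $\{d>0\}$,
$$\partial_eq=-2se_z-2v\nabla v\cdot e'\le-2de_z\le-qe_z/s. \tag{5.1}$$
Hence $f_1:=\min\{1,q/(3\varepsilon^2)\}$ is nonincreasing in all directions of $\mathcal C$.

Let $W=z-H_{u_*}u_*$ in $D_{u_*}$, and $W=0$ elsewhere. In $D_{u_*}$ it is positive and harmonic, and $W-z$ is bounded. There is $\lambda\in(0,1)$ such that
$$c|d|\,|X-X_0|^{\lambda-1}\le W(X)\le C|d|\,|X-X_0|^{\lambda-1}\qquad(-b\le d<0). \tag{5.2}$$
Indeed, near $X_0$ the domain is a circular cone larger than a half space. The positive homogeneous harmonic function vanishing on its boundary has a degree $\lambda\in(0,1)$ and satisfies (5.2). The boundary Harnack principle [17] transfers this to $W$. Away from $X_0$ the boundary is smooth, and (5.2) follows from Hopf's lemma and gradient estimates.

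*Step 2: an almost invisible source.* On the solid cone $\{L|x|<s\le Lr_0\}$ put
$$\zeta=s+ix_1,\qquad g(\zeta)=\Big(\frac\varepsilon\zeta\Big)^N\exp\Big[-\Big(\frac{\zeta}{\varepsilon(1+\zeta)}\Big)^k\Big],\qquad N=3k+1 .$$
The function $\operatorname{Re}g$ is harmonic in $X$. We have $|\arg\zeta|\le\pi/(2k)$, and $\zeta/(1+\zeta)$ has the same argument as $\zeta+|\zeta|^2$. The modulus of that argument is at most $\pi/(2k)-c|\zeta|$. Therefore
$$\operatorname{Re}\big[(\zeta/(1+\zeta))^k\big]\ge cs^{k+1}.$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ which is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $s\le Lr_0$ put
$$Z_1=\varepsilon^2\chi(q/\varepsilon^2)\operatorname{Re}g,$$
extended by zero outside the cone. On its support $s\ge\varepsilon$, $|\nabla q|\le Cs$, and $q$ is a quadratic polynomial. Differentiation gives
$$|\nabla^jZ_1|\le C\varepsilon^{2-j}(s/\varepsilon)^{jk-N}\exp(-cs^{k+1}\varepsilon^{-k}),\qquad0\le j\le3. \tag{5.3}$$

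With $\chi_1=1-\chi(3s/(Lr_0))$ and a constant $\tau\in(0,1)$, define
$$Z_0=\tau\chi_1Z_1,\qquad\mu=\tau\chi_1\Delta Z_1,\qquad\mu'=\Delta Z_0-\mu .$$
The function $\mu'$ is supported in $\{Lr_0/3\le s\le2Lr_0/3\}$, so (5.3) gives
$$|\mu'|\le C\exp(-c\varepsilon^{-k}). \tag{5.4}$$

The function μ is supported in $\{\varepsilon^2\le q\le2\varepsilon^2\}$. By (5.3), $|\mu|\le C\tau$ and $|\nabla\mu|\le C\tau/s$. On this set $\frac13\le f_1\le\frac23$, and $\partial_ef_1\le-e_z/(3s)$ for $e\in\mathcal C$ by (5.1). Fix τ so small that
$$f_2:=f_1-\mu$$
takes values in $[0,1]$ and is nonincreasing in all directions of $\mathcal C$. Both $f_1$ and $f_2$ vanish in $D_{u_*}$. Both equal 1 where $q\ge3\varepsilon^2$, in particular where $d\ge2\varepsilon$.

*Step 3: the interfaces.* Put $t=T\varepsilon^{2-\lambda}$, where the constant $T$ will be fixed in Step 4. Let $z_1=\min u_*-2\varepsilon$. Let $\bar U(z)$ be the $C^1$ function which vanishes for $z\le z_1-t$, satisfies $\bar U''=1$ on $(z_1-t,z_1)$, and is affine for $z\ge z_1$. Then $\Delta\bar U\le f_i$ and $tW\le\bar U$. For small ε we have $z_1-t>a$.

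For $i=1,2$ there is a periodic $U_i\in C^1(\mathbb R^3)\cap W^{2,2}_{\rm loc}$ with
$$\Delta U_i=f_i\,\mathbf 1_{\{U_i>0\}},\qquad tW\le U_i\le\bar U. \tag{5.5}$$
To obtain it, solve the obstacle problem [19] on $\{0<z<R\}$ with boundary values $\bar U$. The upper bound follows by comparison. The lower bound holds because the solution is nonnegative and is harmonic in $D_{u_*}$. Interior estimates allow $R\to\infty$ along a subsequence.

Let $e\in\mathcal C$. Where $U_i>U_i(\cdot+e)$, we have
$$\Delta U_i=f_i\ge f_i(\cdot+e)\ge\Delta U_i(\cdot+e).$$
Thus $(U_i-U_i(\cdot+e))_+$ is subharmonic. It is bounded by (5.5) and vanishes for $z\le a$. By the maximum principle in a half space, it is zero.

The open set $\{U_i>0\}$ is therefore stable under translation by $\mathcal C$. It follows that
$$\{U_i>0\}=D_{u_i},\qquad u_i\in Q_L,\qquad u_i\le u_* .$$

*Step 4: location of the interfaces.* We first show that, for large $T$,
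$$\{q<3\varepsilon^2\}\subset D_{u_i}. \tag{5.6}$$
Suppose that $U_i(X)=0$ and $q(X)<3\varepsilon^2$, where $X=(x,z)$. Put $R=\varepsilon+|x|$ and $\ell=\varepsilon^2/R$. Since $v\ge c|x|$, we have $0\le d(X)\le C\ell$. The point $X'=(x,u_*(x)+\ell)$ is within $C\ell$ of $X$ and within $CR$ of $X_0$.

Since $U_i\ge0$ and $0\le\Delta U_i\le1$, Harnack's inequality gives $U_i(X')\le C\ell^2$. On the other hand, (5.2) and (5.5) give
$$U_i(X')\ge ct\ell R^{\lambda-1}=cT\ell^2(R/\varepsilon)^\lambda\ge cT\ell^2 .$$
These constants do not depend on $T$. Fixing $T$ large proves (5.6).

Next we show that
$$M:=\max(u_*-u_i)\le C_2\varepsilon. \tag{5.7}$$
We may assume $M\ge4\varepsilon$. Take a point of $\partial D_{u_i}$ with $d=M$. On the ball of radius $r=M/(2\sqrt{1+L^2})$ about it we have $d\ge M/2$, and hence $f_i=1$. By nondegeneracy for the obstacle problem [19], the supremum of $U_i$ on this ball is at least $r^2/6$.

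The maximum principle in $D_{u_*-M}$ gives $U_i\le tW(\cdot+Me_3)$. By (5.2), this is at most $CtM^\lambda$ on the ball. Thus $M^{2-\lambda}\le CT\varepsilon^{2-\lambda}$, which is (5.7).

*Step 5: the data are close.* Put $\sigma=1_{u_2}-1_{u_1}$, so that $K\sigma=F(u_2)-F(u_1)$. By (5.5) and (5.6), $\Delta(U_1-U_2)=\sigma+\mu$. Hence
$$Z:=U_1-U_2-Z_0\quad\text{satisfies}\quad\Delta Z=\sigma-\mu' .$$
The function $Z$ is bounded and periodic. It vanishes for $z\le a$ and is harmonic for $z>b$, so $\nabla Z\to0$ as $z\to\infty$. Green's formula over one period gives
$$\int(\sigma-\mu')\,e^{-2\pi\mathrm i\, j\cdot x-2\pi|j|z}\,dX=0\qquad(j\in\mathbb Z^2).$$
Up to the factor $2\pi$, these are the Fourier coefficients of $K(\sigma-\mu')$. So $K\sigma=K\mu'$, and (5.4) proves the first assertion.

*Step 6: the interfaces are far apart.* Fix $A\ge2C_2+2$ and let $X_*=(0,z_0-A\varepsilon)$. Near $X_*$ we have $U_1=U_2=0$ by (5.7), and $Z=-\tau\varepsilon^2\operatorname{Re}g$. As $\varepsilon\to0$,
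$$-\partial_z^2Z(X_*)\to\tau\,\frac{d^2}{dA^2}\big(A^{-N}e^{-A^k}\big).$$
The limit is positive, because $2N>k-1$.

With $\Gamma(X)=-1/(4\pi|X|)$ we also have
$$\partial_z^2Z(X_*)=\int_{\mathbb R^3}\partial_z^2\Gamma(X_*-X)\,(\sigma-\mu')(X)\,dX .$$
This follows by cutting off the bounded function $Z$ at radius $R$. After integration by parts, the terms containing derivatives of the cutoff are $O(R^{-2})$.

The contribution of $\mu'$ tends to zero by (5.4). On the support of σ, (5.7) gives $|X_*-X|\ge c(\varepsilon+|x|)$. For small ε, Hölder's inequality and periodicity now yield
$$c\le\int_{\mathbb R^2}\frac{|u_1-u_2|}{(\varepsilon+|x|)^3}\,dx\le C\varepsilon^{-1-2/p}\|u_1-u_2\|_{L^p(\Omega)} .\qquad\square$$

**Theorem 5.2.** *In model (P), estimate (1.2) holds for every $L>0$ and all small δ. In particular, the method of Section 4.2 is of optimal order in the maximum norm on every $Q_L$. The worst case $L^p$ error of any method on $Q_L$ is at least $c|\ln\delta|^{-\kappa(1+2/p)}$.*

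**Proof.** Take $\varepsilon=c'|\ln\delta|^{-\kappa}$ in Theorem 5.1, with $c'$ so small that $\|F(u_1)-F(u_2)\|\le\delta$. The data $y^\delta=F(u_1)$ are admissible for both interfaces. Any reconstruction is at distance at least $\frac12\|u_1-u_2\|_{L^p}$ from one of them. The upper bound is Theorem 4.2. □

For $p=2$ and $L>1$ we have $2\kappa<1$. So the $L^2$ order $|\ln\delta|^{-1}$ of the frozen linear problem is then unattainable.

**Corollary 5.3.** *In model (P), let $0<\gamma<1$ and $L_0,\nu>0$. On the class of periodic interfaces with $a\le u\le b$ and $|u(x)-u(x')|\le L_0|x-x'|^\gamma$, no method has worst case error $O(|\ln\delta|^{-\nu})$, even in $L^1(\Omega)$.*

**Proof.** Choose $L$ with $3\kappa(L)<\nu$. Then choose $b'\in(a,b)$ with $L^\gamma(b'-a)^{1-\gamma}\le L_0$. The class contains every periodic $L$-Lipschitz function with values in $[a,b']$. Apply Theorem 5.2 with $b'$ in place of $b$ and $p=1$. □

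## 6. Conclusion

For periodic interfaces with slope at most $L$, the optimal order of accuracy of inverse gravimetry in the maximum norm is $|\ln\delta|^{-1+(2/\pi)\arctan L}$. It is attained without an initial guess and without knowledge of $L$.

For the operator truncated to a square we have proved the same upper bound, but not its sharpness. The exact order in $L^p$, $p<\infty$, also remains open. The constant in the upper bound comes from a compactness argument and is not explicit, although Theorem 4.1 gives a computable enclosure when a slope bound is known. The method has not been tested numerically.

## References

[1] S. George, M. Sabari, Numerical approximation of a Tikhonov type regularizer by a discretized frozen steepest descent method, J. Comput. Appl. Math. 330 (2018) 488–498.

[2] V.V. Vasin, I.L. Prutkin, L.Yu. Timerkhanova, Retrieval of a three-dimensional relief of geological boundary from gravity data, Izv. Phys. Solid Earth 32 (1996).

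[3] D.W. Oldenburg, The inversion and interpretation of gravity anomalies, Geophysics 39 (1974) 526–536.

[4] B. Kaltenbacher, Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596.

[5] P.S. Novikov, Sur le problème inverse du potentiel, Dokl. Akad. Nauk SSSR 18 (1938) 165–168.

[6] V. Isakov, Inverse Source Problems, American Mathematical Society, Providence, 1990.

[7] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, Inverse Problems 17 (2001) 1435–1444.

[8] A. Gerber-Roth, A. Munnier, K. Ramdani, A reconstruction method for the inverse gravimetric problem, SMAI J. Comput. Math. 9 (2023) 197–225.

[9] T. Carleman, Les fonctions quasi analytiques, Gauthier-Villars, Paris, 1926.

[10] B. Gustafsson, M. Sakai, Properties of some balayage operators, with applications to quadrature domains and moving boundary problems, Nonlinear Anal. 22 (1994) 1221–1245.

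[11] R.L. Parker, Best bounds on density and depth from gravity data, Geophysics 39 (1974) 644–649.

[12] P.B. Stark, Inference in infinite dimensional inverse problems: discretization and duality, Technical Report 261, Department of Statistics, University of California, Berkeley, 1990.

[13] T. Pock, D. Cremers, H. Bischof, A. Chambolle, Global solutions of variational models with convex regularization, SIAM J. Imaging Sci. 3 (2010) 1122–1145.

[14] P. Belotti, J. Lee, L. Liberti, F. Margot, A. Wächter, Branching and bounds tightening techniques for non-convex MINLP, Optim. Methods Softw. 24 (2009) 597–634.

[15] S. Vessella, A continuous dependence result in the analytic continuation problem, Forum Math. 11 (1999) 695–703.

[16] B.E.J. Dahlberg, Estimates of harmonic measure, Arch. Ration. Mech. Anal. 65 (1977) 275–288.

[17] D.S. Jerison, C.E. Kenig, Boundary behavior of harmonic functions in non-tangentially accessible domains, Adv. Math. 46 (1982) 80–147.

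[18] Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[19] A. Petrosyan, H. Shahgholian, N. Uraltseva, Regularity of Free Boundaries in Obstacle-Type Problems, American Mathematical Society, Providence, 2012.
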